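# On the stability of no-regret learning in selfish routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning in the repeated non-atomic routing game can lose ground. If traffic is close to equilibrium on one day, how far away can it be later, and how many players will still change route? We consider Hedge and replicator updates with personal, time-varying rates that are small on average. We show that there is a constant $C$, depending only on the number of edges, with the following properties. If traffic is within mass $\delta$ of an $\epsilon$-equilibrium on some day, it is within mass $C\delta$ of a $C\epsilon$-equilibrium on every later day. Moreover, all future route changes together move at most $C$ times the mass that a central planner would have to move to reach equilibrium. The constant does not depend on the latency functions. Both results follow from a structural theorem on separable convex functions: a descent of any length along bounded integer directions has a certificate of bounded size.

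## 1. Introduction

In the routing model of Wardrop (1952), many small players choose paths in a congested network. Its equilibria minimize a convex potential (Beckmann et al., 1956; Rosenthal, 1973), and online learning gives an account of how players may find them. Blum et al. (2006) proved that no-regret play is near equilibrium on most days, and Fischer et al. (2010) bounded the number of bad days under adaptive sampling. Such statements allow a good day to be followed by a very bad one. Krichene, Drighès & Bayen (2014) excluded this asymptotically: for a class of algorithms containing Hedge and the replicator update REP, the whole sequence of distributions $\mu^{(t)}$ approaches the set $\mathcal N$ of Nash equilibria.

We ask what a *single* good day guarantees about the future. Let $\mathcal N_\epsilon$ be the set of $\epsilon$-approximate equilibria. We prove that, once the rates are small on average,

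$$d(\mu^{(t)},\mathcal N_{C\epsilon})\le C\,d(\mu^{(s)},\mathcal N_\epsilon)\qquad\text{for all } s\le t \text{ and all } \epsilon\ge0,$$

where $C$ depends only on the number of edges. This excludes two kinds of amplification. A few players with a lot to gain cannot displace many others, and many players with little to gain cannot drive up the latency of even one very steep edge. We also bound the total mass of route changes after day $s$ by $C\,d(\mu^{(s)},\mathcal N)$. In particular, almost every player eventually settles on one route.

The usual Lyapunov functions do not give these bounds. For affine latencies, the decrease of the potential controls the distance to equilibrium only up to a factor involving ratios of slopes. For Hedge with a small common rate, the relative entropy to each equilibrium decreases (see Li et al., 2023). That argument uses the common rate, and gives no latency-independent control of travel times. For differing rates, Chen & Lu (2016) and Krichene et al. (2015) bound the potential. Ghosh (2026) proves convergence to a point for continuous best response with fixed personal speeds and a quadratic potential.

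The closest results that we know are of two kinds. Lin et al. (2011) bound the maximum latency *at equilibrium* against that of any other flow, independently of the latency functions. We obtain a bound of this type on every day of the dynamics. Bounds on trajectory length are known for convex gradient flows (Manselli & Pucci, 1991), for cut-balanced consensus (Hendrickx & Tsitsiklis, 2013), and for relaxed projections onto finitely many subspaces in arbitrary order (Güntürk & Thao, 2019). They require a fixed metric or bounded ratios of weights, and neither is available here.

Our proof borrows two ideas. One is to replace costs by numbers satisfying the same short integer inequalities (Frank & Tardos, 1987). The other is the proximity argument for separable convex programs (Cook et al., 1986; Hochbaum & Shanthikumar, 1990).

Sections 2 and 3 describe the game and the dynamics. Section 4 proves the structural theorem, and Section 5 derives the stability results.

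## 2. The model

### 2.1. Non-atomic routing game

The players form a finite non-atomic measure space $(\mathcal X,m)$, divided into finitely many populations $\mathcal X_\alpha$. Population $\alpha$ has a set $\mathcal P_\alpha$ of paths, each a subset of the edge set $\mathcal E$. We write $\mathcal P=\sqcup_\alpha\mathcal P_\alpha$.

A distribution $\mu\in\mathbb R_+^{\mathcal P}$ records the mass on each path, so that $\sum_{p\in\mathcal P_\alpha}\mu_p=m(\mathcal X_\alpha)$. It determines edge loads and path latencies

$$\phi_e(\mu)=\sum_{p\ni e}\mu_p,\qquad \ell_p(\mu)=\sum_{e\in p}c_e(\phi_e(\mu)).$$

**Assumption 1.** *The latencies $c_e$ are non-negative, non-decreasing and locally Lipschitz.*

Let $\rho>0$ bound all path latencies, and let $L>0$ bound the sum of the Lipschitz constants of the $c_e$ on $[0,m(\mathcal X)]$. All norms and distances $d(\cdot,\cdot)$ are $\ell^1$.

### 2.2. Exact and approximate equilibria

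**Definition 2.1.** *For $\epsilon\ge0$, $\mathcal N_\epsilon$ is the set of distributions $\mu$ such that $\ell_p(\mu)\le\ell_q(\mu)+\epsilon$ whenever $\mu_p>0$ and $p,q$ belong to the same population. The Nash equilibria form the set $\mathcal N=\mathcal N_0$.*

These sets are non-empty and compact. The condition $d(\mu,\mathcal N_\epsilon)\le\delta$ allows an error $\delta$ in mass and an error $\epsilon$ in travel time. Neither error controls the other uniformly over latency functions.

## 3. Learning as route switching

### 3.1. Hedge and REP with personal rates

On day $t$, player $x$ holds a mixed strategy $\pi^{(t)}(x)$, and $\mu^{(t)}_p=\int\pi_p^{(t)}(x)\,dm(x)$. She observes $\ell=\ell(\mu^{(t)})$, chooses a rate $\gamma=\gamma_t(x)\in[0,1]$, and applies one of the two updates studied by Krichene et al. (2014):

$$\text{Hedge: }\ \pi'_p\propto\pi_pe^{-\gamma\ell_p/\rho},\qquad\quad \text{REP: }\ \pi'_p=\pi_p\Big(1+\gamma\frac{\langle\pi,\ell\rangle-\ell_p}{\rho}\Big).$$

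All choices are measurable in $x$, and may depend arbitrarily on past latencies.

A player need not draw a fresh route each day. She can switch from her current path $p$ to $q$ with probability

$$\pi'_q\big(1-e^{-\gamma(\ell_p-\ell_q)_+/\rho}\big)\quad\text{(Hedge)},\qquad\quad \pi_q\,\gamma(\ell_p-\ell_q)_+/\rho\quad\text{(REP)},$$

and otherwise stay. Her new route then has law $\pi'$. For REP this is immediate. For Hedge, put $a_p=e^{-\gamma\ell_p/\rho}$. The net probability entering $p$ is $\sum_q\pi_p\pi_q(a_p-a_q)/\langle\pi,a\rangle=\pi'_p-\pi_p$.

We count route changes in this implementation, which leaves expected losses and regret unchanged. Lazy implementations are standard (Kalai & Vempala, 2005; Geulen et al., 2010), and the rule for REP is proportional imitation (Schlag, 1998). In both cases there is a probability vector $\zeta$ such that

$$\mathbb P(p\to q)\le\zeta_q\,\gamma\,(\ell_p-\ell_q)_+/\rho.\tag{1}$$

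### 3.2. Moderate days

Our results apply to any process in which mass moves between paths of the same population. The *gain* of a switch $p\to q$ on day $t$ is $\ell_p(\mu^{(t)})-\ell_q(\mu^{(t)})$. Let $M_t$ be the total mass that switches, let $\phi^{(t)}=\phi(\mu^{(t)})$, and put $D_t=\|c(\phi^{(t+1)})-c(\phi^{(t)})\|$.

**Definition 3.1.** *Day $t$ is moderate if every switch has positive gain, and at least half of the switching mass has gain greater than $2D_t$.*

**Proposition 1.** *If (1) holds and $\int\gamma_t\,dm\le\rho/(4L)$, then day $t$ is moderate.*

*Proof.* Each load changes by at most $M_t$, so $D_t\le LM_t$. By (1), switches with gain at most $2D_t$ have mass at most $(2D_t/\rho)\int\gamma_t\,dm\le M_t/2$. □

If every player's rate tends to zero, dominated convergence shows that all sufficiently late days are moderate.

A switch on a moderate day may turn out to be unprofitable, because others move too. Such switches can be paired with profitable ones.

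**Proposition 2.** *On a moderate day, $(\phi^{(t+1)}-\phi^{(t)},M_t)$ is a non-negative combination of integer vectors $(w,j)$ with $\|w\|\le2|\mathcal E|$, $j\in\{1,2\}$ and $\langle c(\phi^{(t+1)}),w\rangle<0$.*

*Proof.* A unit switch $p\to q$ contributes $(\mathbf 1_q-\mathbf 1_p,1)$. Evaluate gains at the new latencies. Switches whose original gain exceeds $2D_t$ still gain more than $D_t$, and the others gain more than $-D_t$. Match the second group with an equal mass of the first, and add the matched vectors. □

## 4. Bounded certificates of descent

In this section, a *system* is a tuple $c=(c_e)_{e\le N}$ of continuous cost functions $\mathbb R\to\mathbb R$, each either constant or strictly increasing. We speak accordingly of constant and increasing coordinates, and write $c(u)=(c_e(u_e))_e$.

For $g\in\mathbb R^N$, let $\mathcal K_k(g)$ be the convex cone generated by the integer vectors $w$ with $\|w\|\le k$ and $\langle g,w\rangle\le0$. For fixed $N,k$ there are finitely many such cones. A vector $w$ *conforms* to $z$ if $w_ez_e>0$ whenever $w_e\ne0$.

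### 4.1. Roundings and complexity

**Definition 4.1.** *Let $S\subset\mathbb R$ be finite and $k\ge3$. A map $h:S\to\mathbb R$ is a $k$-rounding if, for all $n\in\mathbb Z^S$ with $\|n\|\le k$,*

$$\sum_{a\in S}n_aa\le0\ \Longrightarrow\ \sum_{a\in S}n_ah(a)\le0.$$

*An $(S,k)$-proxy consists of a $k$-rounding $h$ and locally integrable functions $\tilde c_e$ such that, for all $e$, $\xi$ and $a\in S$,*

$$c_e(\xi)\le a\Rightarrow\tilde c_e(\xi)\le h(a),\qquad c_e(\xi)\ge a\Rightarrow\tilde c_e(\xi)\ge h(a).$$

*Its Rosenthal potential is $\tilde V(u)=\sum_e\int_0^{u_e}\tilde c_e$.*

A rounding $h$ is non-decreasing. We write $H$ for a non-decreasing extension of $h$ to $\mathbb R$. The functions $H\circ c_e$ always form a proxy. Enlarging $S$ or $k$ only adds constraints on proxies.

**Definition 4.2.** *The complexity $\kappa(u,u')$ is the least $k\ge3$ for which there is a set $S$, with $|S|\le k$, such that $\tilde V(u')\le\tilde V(u)$ for every $(S,k)$-proxy. We call $S$ a certificate. If there is none, $\kappa(u,u')=\infty$.*

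A *chain* is a finite sequence $u_0,\dots,u_T$ in $\mathbb R^N$. Its *steps* are its consecutive pairs.

**Theorem 1.** *For all $N,k$ there is $k'$ such that, in every system of dimension $N$, every chain whose steps have complexity at most $k$ satisfies $\kappa(u_0,u_T)\le k'$.*

In Lemmas 1 and 2, "bounded" means bounded in terms of $N$ and $k$.

**Lemma 1.**

(a) $\kappa(u,u'')\le\kappa(u,u')+\kappa(u',u'')$.

(b) *If $u'-u\in\mathcal K_k(c(u'))$, then $\kappa(u,u')$ is bounded.*

(c) *If $\kappa(u,u')\le k$, then $u'-u$ is a non-negative combination of bounded integer vectors $w$ that conform to $u'-u$ and satisfy $\langle c(u),w\rangle\le0$.*

(d) *If a chain has steps of complexity at most $k$, and $u_t-u_s\in\mathcal K_k(c(u_s))$ for all $s<t$, then all $\kappa(u_s,u_t)$ with $s<t$ are bounded.*

*Proof.* For (a), take the union of the certificates. Next,

$$\langle h(c(u)),u'-u\rangle\le\tilde V(u')-\tilde V(u)\le\langle h(c(u')),u'-u\rangle,\tag{2}$$

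each inequality being valid when $S$ contains the costs appearing in it. The second gives (b).

For (c), we first show that a $k^2$-rounding of $S$ extends to a $k$-rounding of $S\cup\{a\}$. The constraints on $h(a)$ are upper and lower bounds. Take one of each, in which $a$ has coefficients $i>0$ and $-j<0$. Eliminating $a$ gives a valid inequality on $S$ of norm at most $j(k-i)+i(k-j)\le k^2$. Since $h$ preserves this inequality, the two bounds are compatible.

Put $k''=k^{2^k}$. Any vector $g$ in the polar of $\mathcal K_{k''}(c(u))$ defines a $k''$-rounding $c_e(u_e)\mapsto g_e$. Extend it, one element at a time, to a $k$-rounding whose domain includes a certificate. Then (2) gives $\langle g,u'-u\rangle\le0$. Hence $u'-u\in\mathcal K_{k''}(c(u))$. Intersect this cone with the cone of vectors conforming to $u'-u$. Only finitely many rational cones arise this way, so their integer generators can be bounded.

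For (d), jump from $s$ to the last time up to $t$ with the same cone $\mathcal K_k(c(u_s))$. Part (b) applies to this jump. Take one step and repeat. Each cone is used at most once, so (a) concludes. □

We prove Theorem 1 by induction on the number of increasing coordinates, simultaneously for all $N$ and $k$. If $c(u_t)$ is constant along a chain, (c) puts all its steps in one cone, and (b) bounds its complexity. This covers the base case. **For the rest of the section, assume the theorem for systems with fewer increasing coordinates.**

### 4.2. Eliminating a coordinate

Given $\omega,\Delta\ge0$, define $\kappa_\Delta(u,u')$ like $\kappa$, but require $\omega\in S$ and only

$$\tilde V(u')\le\tilde V(u)+h(\omega)\Delta.$$

Up to an additive 1, this is the complexity of the pair $(u,0),(u',-\Delta)$ in the *augmented system*, which has an extra coordinate of constant cost $\omega$. Certificates can be united as in Lemma 1(a), with the values of $\Delta$ adding. Also $\kappa\le\kappa_0\le\kappa+1$.

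The *one-sided variations* of a real sequence are the sum of its increases and the sum of its decreases.

**Lemma 2.** *Consider a chain with steps of complexity at most $k$, and an increasing coordinate $e$. Let $\omega$ bound the oscillation of $c_e(u_{t,e})$, and let $\Delta$ be either one-sided variation of $(u_{t,e})_t$. Then $\kappa_\Delta(u_0,u_T)$ is bounded.*

*Proof.* Let $\Delta_t$ be the chosen variation up to time $t$. We will apply Lemma 1(d) to the augmented chain $(u_t,-\Delta_t)$, whose steps have bounded complexity. The hypotheses pass to subchains, so it suffices to show, for a bounded $k'$, that

$$(u_T-u_0,-\Delta)\in\mathcal K_{k'}(c(u_0),\omega).\tag{3}$$

Put $a=c_e(u_{0,e})$. Let $\delta_t$ be the length of the part of the segment from $u_{t-1,e}$ to $u_{t,e}$ that moves *toward* $u_{0,e}$. Then $\sum_t\delta_t$ equals the smaller one-sided variation, so it is at most $\Delta$.

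In the augmented system, replace $c_e$ by the constant $a$, and consider the chain $(u_t,-\sum_{i\le t}\delta_i)$. We claim that adding $a,a\pm\omega,\omega$ to the old certificate of a step certifies the new step.

Given a proxy for the new system, replace its $e$-th component $h(a)$ by $H\circ c_e$, obtaining a proxy for $c$. On motion away from $u_{0,e}$, the oriented integral of $h(a)$ is at most that of $H\circ c_e$. On motion toward $u_{0,e}$, it exceeds it by at most $h(\omega)\delta_t$. The extra coordinate cancels this excess, proving the claim.

The induction hypothesis and Lemma 1(c) now give (3) with $\sum_t\delta_t$ in place of $\Delta$. The cone also contains $(0,-1)$, so (3) follows. □

### 4.3. Reduction to loose families

A *family* is a set of chains whose steps have complexity at most a common $k_0$. Their systems may differ, but have the same dimension and the same set of increasing coordinates. An *interval* $J$ is a set of consecutive times in one member. Put $\kappa(J)=\max_{s<t\in J}\kappa(u_s,u_t)$, with value 0 if there is no such pair.

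The family is *wild* if $\kappa(J)$ is unbounded. We assume that a wild family exists and seek a contradiction. From now on, constants may depend on the family, but not on the member or the interval.

A property holds *densely* if every interval of sufficiently large complexity has it. We use three operations.

* **Restriction.** Replace the family by a wild family of its intervals. Dense properties persist. If a property does not hold densely, we can restrict to intervals lacking it.
* **Cutting.** Appending a time increases complexity by at most $k_0$. So any interval of complexity at least $k$ can be cut into consecutive *blocks*, with complexities between $k$ and $2k+k_0$. Adjacent blocks share an endpoint.
* **Thinning.** Keep only a set $\mathcal T$ of times that is met densely. By Lemma 1(a), the new steps have bounded complexity, and $\kappa(J)-\kappa(J\cap\mathcal T)$ is bounded. Hence wildness persists.

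**Definition 4.3.** *A family is loose in $e$ if, for each $k$, the following property of $J$ holds densely: for every $\theta\in\mathbb R$, there is a subinterval of $J$ of complexity at least $k$ on which $u_{t,e}-\theta$ has constant non-zero sign.*

**Lemma 3.** *There is a wild family that is loose in every increasing coordinate.*

*Proof.* Looseness survives restriction and thinning, so it suffices to obtain it for one increasing coordinate $e$. Suppose these operations never produce it. Call a real interval $U$, which may depend on the member, *recurrent* if $u_{t,e}$ visits it densely.

*Splitting.* We claim that, after a restriction, any recurrent $U$ contains two disjoint recurrent intervals. Thin to the visits to $U$. The result is not loose. So after a restriction, each member has a threshold $\theta$ such that $U\cap(-\infty,\theta]$ and $U\cap[\theta,\infty)$ are recurrent.

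If $U\cap(-\infty,\theta)$ is recurrent, we have the required pair. Otherwise restrict to intervals on which $u_{t,e}\ge\theta$. By Lemma 2 with $\Delta=0$, intervals on which $u_{t,e}=\theta$ have bounded complexity. Hence $U\cap(\theta,\infty)$ is recurrent, and again we have a pair. Restoring the deleted times preserves recurrence, which proves the claim.

*Sweeps.* Split twice to obtain recurrent intervals $U_-<U<U_+$. By cutting, there is $k_1$ such that, densely, an interval contains a *sweep*. This means times $t_1<t_2<t_3$ that visit $U_-,U_+,U_-$, with $\kappa(u_{t_1},u_{t_2})$ and $\kappa(u_{t_2},u_{t_3})$ at most $k_1$. Fix certificates for these two pairs.

Split $U$ further into $2k_1+1$ disjoint recurrent intervals $U_i$. Their images $c_e(U_i)$ are disjoint intervals. So for every sweep there is an $i$ such that both certificates miss $c_e(U_i)$; call it an $i$-sweep. Consider the indices in turn, restricting to intervals without $i$-sweeps whenever $i$-sweeps do not occur densely. Since sweeps occur densely, we reach an $i$ for which $i$-sweeps do.

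Cut the members into blocks of bounded complexity, each containing an $i$-sweep and a visit to $U_i$. Thin by keeping one such visit from every second block.

*Making $e$ constant.* Fix $a\in c_e(U_i)$. We claim that the thinned steps still have bounded complexity when $c_e$ is replaced by the constant $a$.

Let $s<t$ be consecutive kept times, and let $Z\subset U_i$ be the segment between $u_{s,e}$ and $u_{t,e}$. An $i$-sweep lies between $s$ and $t$. Let $(s',t')$ be the half of it that crosses $Z$ in the direction from $u_{s,e}$ to $u_{t,e}$. Let $S$ consist of $a$, the fixed certificate for $(s',t')$, and certificates for $(s,s')$ and $(t',t)$. Let $k$ be large enough for all three. Both $|S|$ and $k$ are bounded.

Take an $(S,k)$-proxy for the new system, with potential $\hat V$. Replace its $e$-th component by $H\circ c_e$, giving a proxy for $c$ with potential $\tilde V$. Then reset that component to $h(a)$ on $Z$, giving a potential $\tilde V'$. The certificate for $(s',t')$ misses $c_e(U_i)$, so this last tuple is still a proxy for that certificate. Therefore

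$$\hat V(u_t)-\hat V(u_s)=[\tilde V(u_{s'})-\tilde V(u_s)]+[\tilde V'(u_{t'})-\tilde V'(u_{s'})]+[\tilde V(u_t)-\tilde V(u_{t'})]\le0,$$

which proves the claim.

Now take any kept times $s<t$, and choose $a=c_e(u_{s,e})$. The induction hypothesis and Lemma 1(c) give $u_t-u_s\in\mathcal K_{k'}(c(u_s))$ with $k'$ bounded. By Lemma 1(d), the thinned family is not wild, a contradiction. □

Fix a family as in Lemma 3. Let $\omega(J)$ be the largest oscillation of a cost $c_e(u_{t,e})$ on $J$. By the argument for the base case, $\omega(J)>0$ densely.

Suppose that $J$ is cut into blocks $J_1,J_2,\dots$, and fix an increasing coordinate $e$. Let $R_j$ be the convex hull of $\{u_{t,e}:t\in J_j\}$. A *tracker* is a sequence of numbers $y_j\in R_j$.

**Lemma 4.** *Suppose the blocks have complexity at most $k$, and let $\Delta$ be a one-sided variation of a tracker. With $\omega=\omega(J)$, the value of $\kappa_\Delta$ at the endpoints of $J$ is bounded in terms of $k$ and the family. If the tracker is monotone, $\kappa(J)$ is bounded in the same terms.*

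*Proof.* The ranges $R_j$ in a run of blocks of sufficiently large complexity have no common point $\theta$. Indeed, looseness gives a subinterval of complexity greater than $2k$ lying strictly on one side of $\theta$, and this subinterval contains a whole block.

Group the blocks into such runs, each of bounded complexity, leaving a remainder of bounded complexity. Each run contains two disjoint ranges, say $R_i<R_j$. Choose a time in the run at which $u_{t,e}=\max R_i$. This value lies between $y_i$ and $y_j$.

The chosen values are attained, in order, by the piecewise linear interpolation of the tracker. Their corresponding one-sided variation is therefore at most $\Delta$. Apply Lemma 2 to the chosen times, and attach the two end pieces.

If the tracker is monotone, apply this with $\Delta=0$ to every run of blocks, and attach partial blocks. □

### 4.4. Steep directions

By a diagonal argument, there are intervals $I_i$ with $\kappa(I_i)\to\infty$ such that, for every $w\in\mathbb Z^N$, the ratio

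$$\langle c(u_t),w\rangle/\omega(I_i),\qquad t=\min I_i,$$

converges in $[-\infty,\infty]$. Changing $t$ within $I_i$ changes the ratio by at most $\|w\|$. The vectors with finite limit are the integer points of a rational subspace $W$. Call $w$ *steep* if its limit is $-\infty$. For integer $w\notin W$, exactly one of $\pm w$ is steep.

Choose the sequence so that $\dim W$ is minimal, and restrict to it. We may discard finitely many $I_i$, with their subintervals, at any stage. Three facts follow.

**(W1)** Given $k,M$, after such a discard, every steep $w$ with $\|w\|\le k$ satisfies $\langle c(u_t),w\rangle<-M\omega(J)$ for every interval $J$ and every $t\in J$. This holds because $\omega(J)\le\omega(I_i)$ for $J\subset I_i$.

**(W2)** For each integer $w\in W$ there is $C_w$ such that, densely, $\max_{t\in J}|\langle c(u_t),w\rangle|\le C_w\omega(J)$. Otherwise some sequence of subintervals with $\kappa\to\infty$ would give $w$ an infinite limit. Steep vectors stay steep by (W1), so $\dim W$ would decrease.

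**(W3)** For each $k$ there is $C$ such that every non-negative combination of steep vectors of norm at most $k$ satisfies $\sum a_l\le C\,d(\sum a_lw_l,W)$. Indeed, sums of steep vectors are steep. By rationality, the convex hull of finitely many of them misses $W$, and so has positive distance from it.

Let $z_J$ be the displacement over $J$, and let $X(J)$ be the sum of $d(u_{t+1}-u_t,W)$ over its steps. Decompose each step by Lemma 1(c). Generators outside $W$ are steep by (W1), so (W3) gives

$$d(z_J,W)\le X(J)\le C\,d(z_J,W).\tag{4}$$

**Lemma 5.** *No wild restriction of the family has the following property: for some increasing coordinate and constants $k,C$, every interval $J$ can be cut into blocks of complexity at most $k$, with a tracker that has a one-sided variation at most $CX(J)$.*

*Proof.* Suppose one does. Let $J$ start at $s$, and put $\omega=\omega(J)$. Apply Lemma 4, then Lemma 1(c) in the augmented system. For some $\Delta\le CX(J)$ and a constant $k_1$, the vector $(z_J,-\Delta)$ is a non-negative combination of integer vectors $(w,-j)$ of norm at most $k_1$, with

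$$j\ge0,\qquad \langle c(u_s),w\rangle\le j\omega.$$

By (W1), those $w$ outside $W$ are steep. Let $A$ be their total weight, so that $d(z_J,W)\le k_1A$. The generators with $w\in W$ and $j\ge1$ have total weight at most $\Delta$. By (4), $\Delta\le rA$ for a constant integer $r$.

We can thus absorb all of these latter generators into vectors $w'+rw$, with $w'$ one of the steep generators. By (W1) with $M=rk_1$, these vectors have non-positive cost at $u_s$. So do the remaining generators. Hence $z_J\in\mathcal K_{(r+1)k_1}(c(u_s))$ for every $J$, and Lemma 1(d) contradicts wildness. □

### 4.5. Proof of Theorem 1

We construct the trackers excluded by Lemma 5.

**Step 1: a moving minimizer.** Let $V(u)=\sum_e\int_0^{u_e}c_e$. For each member, choose a compact box containing it in its interior. We claim that there are minimizers $v_t$ of $V$ on the intersection of the box with $u_t+W$ such that

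$$\|v_{t+1}-v_t\|\le C\,d(u_{t+1}-u_t,W).\tag{5}$$

Given $v_t$, take any minimizer $v'$ for time $t+1$. Choose $z\in v'-v_t+W$ of least norm subject to each $z_e$ lying between $0$ and $v'_e-v_{t,e}$. No non-zero vector of $W$ conforms to $z$, since subtracting a small multiple would reduce the norm. There are finitely many sign patterns, so compactness gives $\|z\|\le C\,d(z,W)$. Coordinatewise convexity gives

$$V(v_t+z)+V(v'-z)\le V(v_t)+V(v').$$

As $v'-z$ is feasible at time $t$, the point $v_{t+1}=v_t+z$ is a minimizer at time $t+1$. This proves (5).

Fix an increasing coordinate $e$. Suppose that, densely, the convex hulls of $\{u_{t,e}\}_{t\in J}$ and $\{v_{t,e}\}_{t\in J}$ meet. Cut any interval into blocks with this property, and choose $y_j$ in the intersections. By (5), this tracker has variation at most $CX(J)$, contrary to Lemma 5. (Here and below, an interval too simple to cut is treated as one block.)

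Restricting for each $e$ in turn, we may therefore assume that the two hulls are disjoint on every member, for every increasing coordinate.

**Step 2: costs of fixed sign.** In each member fix a time $t_0$, and put $v=v_{t_0}$ and $\sigma=\operatorname{sign}(u_{t_0}-v)$. Restrict so that $\sigma$ is the same in all members. For increasing $e$, Step 1 gives $\sigma_e(u_{t,e}-v_e)>0$ for all $t$.

The optimality conditions at $v$ provide $c^*\in W^\perp$ with $c_e^*=c_e(v_e)$ when $v_e$ is interior, $c^*_e\le c_e(v_e)$ on a lower face of the box, and $c^*_e\ge c_e(v_e)$ on an upper face. Consequently, for every coordinate,

$$c_e(u_{t,e})-c_e^*=\sigma_eb_e(t),\qquad\text{where } b_e(t)=|c_e(u_{t,e})-c_e^*|.$$

Put $\beta(t)=\max_eb_e(t)$. Since $u_{t_0}-v\in W$ and $W$ is rational, some integer $w^*\in W$ has sign pattern $\sigma$. Then $\beta(t)\le\langle c(u_t),w^*\rangle$. By (W2), densely,

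$$\max_J\beta\le C^*\omega(J).\tag{6}$$

Call $e$ *passive* on $J$ if $\max_Jb_e\le\min_J\beta$. This property passes to subintervals, and constant coordinates always have it. Restricting for each coordinate in turn, we obtain a partition into passive and *active* coordinates and a constant $k_1$ such that:

* on each member $I$, every passive $f$ satisfies $b_f\le\lambda$, where $\lambda=\min_I\beta$;
* every active $f$ satisfies

$$\max_Jb_f>\min_J\beta\qquad\text{whenever }\kappa(J)\ge k_1.\tag{7}$$

In later restrictions, subintervals keep the value $\lambda$ of their member.

**Step 3: constants.** By looseness, there is $k_2\ge k_1$ with the following property. For every $\chi$, every interval of complexity at least $k_2$ has a subinterval of complexity at least $k_1$ on which each active $b_f$ is either always at least $\chi$ or always below $\chi$. We use blocks of complexity between $k_2$ and $2k_2+k_0$.

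By Lemma 4, some $k_3$ bounds the complexity of any run of blocks with a monotone tracker, extended by one more block. Let $k_4$ bound the generators in Lemma 1(c) for complexity $k_3$. All these constants remain valid under restriction.

We claim that intervals on which some $b_e>k_4\lambda$ throughout have unbounded complexity. Suppose not, and fix an integer $r>C^*k_4$. Looseness, applied to finitely many thresholds, gives intervals $J$ of arbitrarily large complexity on which each $b_e$ stays within one of $r$ equal parts of $[0,k_4\lambda]$. Then (6) yields

$$\lambda\le C^*\omega(J)\le C^*k_4\lambda/r.$$

This forces $\lambda=\omega(J)=0$, which is impossible at large complexity.

We may thus restrict so that $b_e>k_4\lambda$ throughout, for one fixed $e$. This coordinate is active. We assume $\sigma_e=1$; the other case follows by reversing the order on this coordinate.

**Step 4: increases of $u_e$ require steep motion.** Let a block $J_i$ precede a block $J_j$, and suppose $J'=J_i\cup\dots\cup J_j$ has complexity at most $k_3$. We show that

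$$\min R_j-\max R_i\le C_1X(J')\tag{8}$$

for a constant $C_1$. We may assume that the left side is positive. Then $\chi=\max_{J_i}b_e$ satisfies $\chi\le\min_{J_j}\beta$.

By (7), some $s\in J_i$ has $\beta(s)<\chi$. Take the subinterval of $J_j$ supplied by the definition of $k_2$. By (7), every active $b_f$ exceeds $\chi$ somewhere on it, and so is at least $\chi$ throughout it. For $t$ in this subinterval we obtain

$$\sigma_f(u_{t,f}-u_{s,f})>0\qquad\text{for every active }f.$$

Decompose $u_t-u_s$ by Lemma 1(c). A conforming generator $w\in W$ with $w_e\neq0$ would satisfy

$$\langle c(u_s),w\rangle=\sum_f\sigma_fw_fb_f(s)\ge b_e(s)-k_4\lambda>0,$$

which is not allowed. So only generators outside $W$ contribute to $u_{t,e}-u_{s,e}$. They are steep, and (W3) and (4) bound their total weight by a constant times $X(J')$. This proves (8).

**Step 5: the tracker.** Cut any interval $J$ into blocks, and set

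$$y_1=\max R_1,\qquad y_j=\min\big\{\max R_j,\ y_{j-1}+C_1\big(X(J_{j-1})+X(J_j)\big)\big\}.$$

The increases of $y$ total at most $2C_1X(J)$. We check by induction that $y_j\in R_j$. This is clear if $y_j=\max R_j$. Otherwise, let $i<j$ be the last index with $y_i=\max R_i$. Then $y_i,\dots,y_{j-1}$ is a non-decreasing tracker, so $J'=J_i\cup\dots\cup J_j$ has complexity at most $k_3$. By (8),

$$y_j\ge\max R_i+C_1X(J')\ge\min R_j.$$

Thus $y$ is a tracker, contradicting Lemma 5. No wild family exists, and the induction is complete. □

## 5. Stability of the learning dynamics

### 5.1. The main theorem

We use the error bound of Hoffman (1952): for a fixed matrix $A$, the distance from a point $b$ to a non-empty polyhedron $\{b':Ab'\le r\}$ is at most a constant, depending only on $A$, times $\|(Ab-r)_+\|$.

**Theorem 2.** *There is a constant $C$, depending only on $|\mathcal E|$, such that the following hold whenever all days from $s$ onward are moderate.*

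(i) *For all $t\ge s$ and $\epsilon\ge0$,*
$$d(\mu^{(t)},\mathcal N_{C\epsilon})\le C\,d(\mu^{(s)},\mathcal N_\epsilon).$$

(ii) *The total mass of future route changes satisfies*
$$\sum_{t\ge s}M_t\le C\,d(\mu^{(s)},\mathcal N).$$

(iii) *If $\mu^{(s)}\in\mathcal N_\epsilon$, then every edge latency stays forever within $C\epsilon$ of its value on day $s$.*

*Proof.* Fix $t>s$, $\nu\in\mathcal N_\epsilon$ and $\theta>0$. Put $\delta=\|\mu^{(s)}-\nu\|$, $\psi=\phi(\nu)$ and $a_e=c_e(\psi_e)$.

*A certificate.* Extend the latencies to $\mathbb R$, keeping them continuous and non-decreasing. For $\eta>0$, consider the system with costs $c_e^\eta(\xi)=c_e(\xi)+\eta(\xi-\psi_e)$ and one extra coordinate of constant cost $\eta$. Define the chain

$$u_\tau=\Big(\phi^{(\tau)},\sum_{s\le i<\tau}M_i\Big),\qquad s\le\tau\le t.$$

The finitely many strict inequalities in Proposition 2 persist for small $\eta$. By Lemma 1(b) and Theorem 1, $\kappa(u_s,u_t)$ is bounded in terms of $|\mathcal E|$.

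Enlarge its certificate $S$ to contain $\eta,\epsilon,\theta$, all $a_e$ and $a_e\pm\theta$, and all $c^\eta_e(\phi_e^{(s)})$. Choose $k$, depending only on $|\mathcal E|$, at least as large as $\kappa(u_s,u_t)$, $|S|$ and $|\mathcal E|+1$.

The $k$-roundings of $S$ form one of finitely many rational polyhedral cones. This cone is therefore generated by integer roundings with $|h|\le B$, where $B$ depends only on $|\mathcal E|$. The identity map is a non-negative combination of these generators. It follows that:

* some generator has $h(\eta)\ge1$;
* if $\theta>B\epsilon$, some generator has $h(\epsilon)=0$ and $h(\theta)\ge1$.

For the second assertion, all generators would otherwise satisfy $h(\theta)\le Bh(\epsilon)$, and so would the identity.

*The rounded potential.* Take a generator with $h(\epsilon)=0$, and a proxy for it. For $p\in\mathcal P_\alpha$, let $r_p=\ell_p(\nu)-\ell_{p_\alpha}(\nu)$, where $p_\alpha$ is a shortest path of that population at $\nu$. Define $\tilde r_p$ by the same difference, with each $a_e$ replaced by $h(a_e)$.

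Since $h$ is a rounding, $\tilde r_p\ge0$. Moreover, $\tilde r_p=0$ on the support of $\nu$, and $\tilde r_p\ge h(\theta)$ when $r_p>\theta$. Let $Q$ be the box of load vectors with $|c_e^\eta(\phi_e)-a_e|\le\theta$ for all $e$. For any distribution $\mu$,

$$\begin{aligned}G(\mu):=\sum_e\int_{\psi_e}^{\phi_e(\mu)}\tilde c_e&=\sum_p\tilde r_p\mu_p+\sum_e\int_{\psi_e}^{\phi_e(\mu)}\big(\tilde c_e-h(a_e)\big)\\&\ge h(\theta)\Big(\sum_{r_p>\theta}\mu_p+d(\phi(\mu),Q)\Big).\end{aligned}$$

Between $\psi_e$ and $\phi_e^{(s)}$ we have $|\tilde c_e|\le B$, so $G(\mu^{(s)})\le B|\mathcal E|\delta$. The certificate gives $G(\mu^{(t)})+h(\eta)\sum_{s\le\tau<t}M_\tau\le G(\mu^{(s)})$. Therefore

$$h(\theta)\Big(\sum_{r_p>\theta}\mu^{(t)}_p+d(\phi^{(t)},Q)\Big)+h(\eta)\sum_{s\le\tau<t}M_\tau\le B|\mathcal E|\delta.\tag{9}$$

Both terms on the left are non-negative.

*Proof of (ii).* Take $\epsilon=0$, so that every generator has $h(\epsilon)=0$. Choose one with $h(\eta)\ge1$. Minimize (9) over $\nu$ and let $t\to\infty$.

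*Proof of (iii).* Take $\nu=\mu^{(s)}$, $\theta>B\epsilon$, and a generator with $h(\epsilon)=0$ and $h(\theta)\ge1$. Then (9) gives $\phi^{(t)}\in Q$. Since $|c_e-a_e|\le|c^\eta_e-a_e|$, each latency has changed by at most $\theta$. Let $\theta\downarrow B\epsilon$.

*Proof of (i).* For general $\nu$, choose $\theta$ and $h$ in the same way. Starting from $\mu^{(t)}$, move all mass on paths with $r_p>\theta$ to the paths $p_\alpha$, and call the result $\mu'$. By (9), both $\|\mu'-\mu^{(t)}\|$ and $d(\phi(\mu'),Q)$ are $O(\delta)$, with constants depending only on $|\mathcal E|$.

Express $\nu-\mu'$ as transfers, within populations, from paths with excess mass to paths with a deficit. Any partial execution of these transfers gives a distribution supported on paths with $r_p\le\theta$. Group the transfers by their effect $w\in\{-1,0,1\}^{\mathcal E}$ on the loads, and let $\bar b_w$ be the mass of each group. The constraints

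$$0\le b_w\le\bar b_w,\qquad \phi(\mu')+\sum_wb_ww\in Q$$

are satisfied by $b=\bar b$, and their matrix depends only on $|\mathcal E|$. Hoffman's bound at $b=0$ gives a solution of norm $O(\delta)$.

Executing it produces a distribution within $O(\delta)$ of $\mu^{(t)}$. This distribution uses only paths with $r_p\le\theta$, and its edge latencies are within $\theta$ of those at $\nu$. It therefore belongs to $\mathcal N_{(|\mathcal E|+1)\theta}$. Let $\theta\downarrow B\epsilon$, use compactness, and minimize over $\nu$. □

### 5.2. Consequences for Hedge and REP

Assume that players use Hedge or REP, and that $\int\gamma_t\,dm\le\rho/(4L)$ for all $t\ge t_0$.

**Corollary 1.** *The sequence $\mu^{(t)}$ converges to a point $\mu^\infty$, and for $t\ge t_0$,*

$$d(\mu^{(t)},\mathcal N)\le C\min_{t_0\le s\le t}d(\mu^{(s)},\mathcal N),\qquad \|\mu^{(t)}-\mu^\infty\|\le2C\min_{t_0\le s\le t}d(\mu^{(s)},\mathcal N).$$

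*Proof.* Apply Proposition 1 and Theorem 2, noting that $\|\mu^{(t+1)}-\mu^{(t)}\|\le2M_t$. □

Any distance bound proved for the best day, or for most days, thus holds for the current day up to the factor $C$.

**Corollary 2.** *Almost every player changes route a finite expected number of times, and her mixed strategy converges. If initial strategies have full support and $\sum_t\gamma_t(x)=\infty$ for almost every $x$, then $\mu^\infty\in\mathcal N$, and almost every player almost surely settles on a shortest path at $\mu^\infty$.*

*Proof.* The integral over players of the expected number of switches is $\sum_tM_t<\infty$. Also, $\|\pi^{(t+1)}(x)-\pi^{(t)}(x)\|$ is at most twice the probability of a switch. This proves the first assertion.

Both updates preserve full support. Suppose $\ell_p(\mu^\infty)>\ell_q(\mu^\infty)$. On every sufficiently late day, either update multiplies $\pi_p/\pi_q$ by at most $\exp(-\gamma_t(x)(\ell_p-\ell_q)/(2\rho))$. Hence $\pi^{(t)}_p(x)\to0$. □

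**Remark 1.** The constant in Theorem 2 must grow at least exponentially in $|\mathcal E|$. Lin et al. (2011) construct two-population games with $O(n)$ edges in which one flow has latency at most 1 on every used path, while one population has equilibrium latency $2^{\Omega(n)}$. We may take the latencies piecewise linear, by interpolating between the loads of these two flows.

Start from the first flow, which lies in $\mathcal N_1$. Use switching probabilities given by equality in (1), with uniform $\zeta$ and a small constant rate. By (ii), the process converges to a fixed point, which is an equilibrium. Equilibrium latencies are unique, so (iii) forces $C\ge2^{\Omega(n)}$.

**Remark 2.** Convexity of the potential alone gives no bound like (ii). Let $r=(1-\eta)/(1+\eta)$ with $0<\eta<1$. The convex function $\max(|u_2-\eta u_1|,|u_1+\eta u_2|)$ decreases strictly on the segment from $(-1,r)$ to $(r^2,r)$. Repeatedly rotating this segment by a quarter turn and scaling it by $r$ gives a descent along coordinate directions. Its length $(1+r^2)/(1-r)$ is unbounded as $\eta\to0$, although it starts within distance 2 of the minimizer.

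## 6. Conclusion

Under Hedge and REP with rates that are small on average, progress toward equilibrium is permanent up to a constant factor, in mass and in travel time simultaneously. The remaining amount of rerouting is also within a constant factor of the least possible. The latency functions determine how small the rates must be, but they do not enter the factor.

The proof of Theorem 1 is by contradiction and gives no explicit constant. It remains open whether the best constant is singly exponential in the number of edges, and whether it is polynomial for a single population. Another question is whether a version of Theorem 2 holds in expectation under bandit feedback, where players must sometimes move to worse routes in order to explore.

## References

Beckmann, M., McGuire, C. B., and Winsten, C. B. *Studies in the Economics of Transportation*. Yale University Press, 1956.

Blum, A., Even-Dar, E., and Ligett, K. Routing without regret. In *PODC*, 2006.

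Chen, P.-A. and Lu, C.-J. Generalized mirror descents in congestion games. arXiv:1605.07774, 2016.

Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

Fischer, S., Räcke, H., and Vöcking, B. Fast convergence to Wardrop equilibria by adaptive sampling methods. *SIAM Journal on Computing*, 39(8), 2010.

Frank, A. and Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

Ghosh, A. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

Güntürk, C. S. and Thao, N. T. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

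Hendrickx, J. M. and Tsitsiklis, J. N. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1), 2013.

Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

Krichene, S., Krichene, W., Dong, R., and Bayen, A. Convergence of heterogeneous distributed learning in stochastic routing games. In *Allerton Conference*, 2015.

Krichene, W., Drighès, B., and Bayen, A. On the convergence of no-regret learning in selfish routing. In *ICML*, 2014.

Li, J., Wang, Z., and Nie, Y. M. Wardrop equilibrium can be boundedly rational: a new behavioral theory of route choice. arXiv:2304.02500, 2023.

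Lin, H., Roughgarden, T., Tardos, É., and Walkover, A. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics*, 25(4), 2011.

Manselli, P. and Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

Rosenthal, R. W. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

Schlag, K. H. Why imitate, and if so, how? *Journal of Economic Theory*, 78(1), 1998.

Wardrop, J. G. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers*, 1, 1952.
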